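\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ord}{ord}

\title{Empathic Planning with Local State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-advisor reinforcement learning, \emph{empathic} planning makes every advisor bootstrap on the action preferred by the aggregator. It is known to reach an optimal policy when all advisors observe the full state. We give necessary and sufficient conditions for arbitrary local state spaces. Both conditions concern an advisor's \emph{influence function}, its prediction of how a change of action alters future state visits. Empathic planning converges on all tasks, up to a null set of rewards, if and only if the advisors' influence functions agree along every feedback cycle. It becomes optimal on all tasks if and only if they all equal the true one. The second condition allows exponentially smaller tables and non-additive optimal values. The positive results also hold almost surely for a sampled version of the algorithm. In the other direction, for any discount factor and almost every transition kernel, one partially informed advisor is enough to leave an open set of rewards without a fixed point.
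\end{abstract}

\section{Introduction}
A patient who sees several specialists wants each of them to take into account the treatment she will actually follow. This works well when they all read her whole file. When each reads only a part of it, they may expect different consequences from the same decision. Their advice then changes her plan, the new plan changes their advice, and the consultation may never end.

The Multi-Advisor Reinforcement Learning (MAd-RL) framework of \citet{Laroche2017}, recalled in Section~\ref{sec:mad}, faces the same difficulty. Its \emph{empathic} planning is proved to reach an optimal policy when every advisor has the full state. However, small local state spaces are a main reason for using advisors. For that case, \citet{Laroche2017} give no guarantee and report no failure to converge. Section~\ref{sec:related} reviews the later results.

Section~\ref{sec:local} replaces the full-state hypothesis with exact conditions. Theorem~\ref{th:conv} shows that convergence is guaranteed precisely when the advisors are \emph{coherent}: they may be wrong, and may disagree, but not on a feedback cycle. Theorem~\ref{th:opt} shows that optimality is guaranteed precisely when they are \emph{faithful}: they may mispredict the next state, but not the effect of a change of action. Theorem~\ref{th:loss} bounds the loss of approximately faithful advisors, whether or not their tables converge.

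Section~\ref{sec:examples} applies these criteria. It exhibits faithful advisors with exponentially reduced state spaces. It also shows that, for almost every kernel, the full-state hypothesis is necessary even for convergence. The same failure occurs for almost every system made of independent Markov components.

\section{Related work}
\label{sec:related}
\textbf{Subtasks aggregation} --
Bootstrapping on the aggregator's action goes back to the modular SARSA algorithms of \citet{Sprague2003} and \citet{Russell2003}. The off-policy form is the empathic planning of \citet{Laroche2017}. \citet{Juozapaitis2019} prove convergence of the sampled algorithm, and \citet{Fatemi2022} extend convergence to advisors with nonlinear value mappings. The convergence theorems of this line of work use tables over the full state. \citet{vanSeijen2017} use local states with bootstrapping rules that ignore the aggregator, and give up optimality.

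\textbf{State space reduction} --
A single learner with aggregated states converges under a fixed sampling distribution \citep{Singh1995}, and is optimal if the aggregation preserves the optimal action values \citep{Li2006}. With general linear features, approximate value iteration may have no fixed point \citep{deFarias2000}. Closest to our setting, \citet{Chen2025} characterise when the value of a \emph{fixed} policy is a sum of local values, and bound the error of local evaluation. We study control, where the policy depends on the tables, and our conditions do not require the value to be such a sum. The idea that uncontrollable dynamics can be ignored appears in \citet{Dietterich2018}. The subspace in the proof of Theorem~\ref{th:loss} is the controllable subspace of linear systems theory.

\textbf{Disagreeing models} --
Local advisors behave like planners with different models. In finite horizon, the resulting recursion is the weight-select-update heuristic of \citet{Steimle2021}. \citet{Critch2017} relate aggregation under different beliefs to bets between the parties, and our counterexamples are built from such bets. \citet{Batra2026} studies when two kernels have the same optimal actions for every reward. The second case in the proof of Theorem~\ref{th:opt} is a relative of that question, with rewards restricted to sums of local terms. Finally, the role of cycles and of their signs is familiar from Boolean networks \citep{Thomas1981,Robert1986}. Our proofs use none of these results, only standard facts on discounted MDPs and laws of large numbers.

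\section{Multi-Advisor Reinforcement Learning}
\label{sec:mad}
\textbf{Markov Decision Process} --
The state space $\X$ and the action space $\A$ are finite, with $|\A|\ge2$. The kernel $P$ is a stochastic matrix with rows indexed by $\X\times\A$ and columns by $\X$. A \emph{table} is a real function on $\X\times\A$, and $\|\cdot\|$ is the maximum norm.

\textbf{MAd-RL structure} --
Advisor $j\in\{1,\dots,n\}$ observes $\phi_j(x)$. The level sets of $\phi_j$ are its \emph{cells}. A function or matrix is \emph{$j$-local} if it depends on the current state only through $\phi_j$. The negative results use the following assumption, which says that the advisors together see the state.

\begin{assumption}
\label{ass:joint}
The map $x\mapsto(\phi_1(x),\dots,\phi_n(x))$ is injective.
\end{assumption}

A \emph{task} consists of a discount factor $\gamma\in(0,1)$, local mean rewards $R=(R_1,\dots,R_n)$, and non-empty sets $\A(x)\subseteq\A$ of actions available to the aggregator. It is \emph{unrestricted} if $\A(x)=\A$ for all $x$. Aggregation weights are absorbed into the rewards, and the subscript $\Sigma$ denotes a sum over advisors. Open and null sets of rewards refer to the space of $n$-tuples of local tables.

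A \emph{policy} is a map $f$ with $f(x)\in\A(x)$. Its matrix $F$ is defined by $(Fq)(x)=q(x,f(x))$. It is \emph{greedy} for $q$ if $f(x)$ maximises $q(x,\cdot)$ over $\A(x)$ for all $x$. It is \emph{optimal} if its value $V^f$, for the kernel $P$ and reward $R_\Sigma$, equals the optimal value $V^*$ in every state.

\textbf{Empathic updates} --
Advisor $j$ holds a $j$-local table $Q_j^t$, and the aggregator picks a policy $f_t$ that is greedy for $Q^t_\Sigma$. In \emph{empathic learning}, a pair $(x,a)$ is then drawn, independently of the past, from a fixed distribution $\mu>0$ on $\X\times\A$. It comes with a successor $x'\sim P(\cdot|x,a)$ and bounded rewards $\hat r_j$ of mean $R_j(x,a)$. Each advisor moves its entry for $(\phi_j(x),a)$ towards $\hat r_j+\gamma Q_j^t(x',f_t(x'))$, with step size $1/k$ at the $k$th visit to that entry. On average, advisor $j$ therefore uses the model
\begin{equation}
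\label{eq:model}
P_j(\cdot|x,a)=\sum_{y}\mu\big(y\mid\phi_j(y)=\phi_j(x),\,a\big)\,P(\cdot|y,a).
\end{equation}
\emph{Empathic planning} is the corresponding exact iteration:
\begin{equation}
\label{eq:plan}
Q_j^{t+1}=R_j+\gamma P_jF_tQ_j^t .
\end{equation}

The \emph{architecture} consists of $P$, the maps $\phi_j$ and the models $P_j$. For planning, Theorems~\ref{th:conv}--\ref{th:loss} allow any $j$-local stochastic matrices $P_j$. They thus also cover an advisor that predicts its next local state, and estimates the aggregator's action by guessing the rest of the state from a fixed conditional distribution.

A \emph{run} is a sequence $(Q^t,f_t)$ produced by planning or learning, from any initial tables and with any tie-breaking. Statements on learning runs hold almost surely. The advisors' evaluation of a policy $f$ is $Q_j^f=(I-\gamma P_jF)^{-1}R_j$. The tuple $Q^f$ is a \emph{fixed point} if $f$ is greedy for $Q_\Sigma^f$. The result we improve is the following.

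\begin{theorem}[{\citealp[Theorem~5]{Laroche2017}}]
\label{th:source}
If every $\phi_j$ is injective, empathic planning converges to an optimal policy.
\end{theorem}

Lemma~\ref{lem:run} (proved in Appendix~\ref{app:run}) lets us treat planning and learning together. Given steps $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$, we write $w\leftarrow h$ for
\[
w^{t+1}=(1-\eta_t)w^t+\eta_t\big(h^t+\varepsilon^t\big),\qquad \varepsilon^t\to0 .
\]

\begin{lemma}
\label{lem:run}
(a) After subtracting from $Q^t$ a sequence that tends to zero, every run satisfies $Q_j\leftarrow R_j+\gamma P_jF_tQ_j$, with steps common to all advisors, and $f_t$ is greedy up to an error that tends to zero.

(b) If $e_{t+1}\le(1-\eta_t(1-\gamma))e_t+\eta_t\theta_t$, then $\limsup e_t\le\limsup\theta_t/(1-\gamma)$.

(c) If a run has $f_t=f$ for all large $t$, then $Q^t\to Q^f$ and $f$ is greedy for $Q_\Sigma^f$. If the tables of a planning run converge, their limit is a fixed point.
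\end{lemma}

\section{Empathic planning with local states}
\label{sec:local}
\subsection{Influence}
We start with a small example. There are two states $y,s$ and two actions $o,a$. Every transition leads to $y$, except that $a$ leads from $y$ to $s$. Advisor 1 sees the state, advisor 2 sees nothing, and $\mu$ is uniform. Action $o$ pays nothing, while $R_1(y,a)=-2$, $R_1(s,a)=c$ and $R_2(\cdot,a)=-1$, with $1<c<2/(2-\gamma)$.

Whatever policy they evaluate, both advisors prefer $o$ in $y$, so a fixed point must have $f(y)=o$. If $f(s)=o$, the aggregated advantage of $a$ in $s$ is $c-1>0$. If $f(s)=a$, advisor 2 expects that playing $a$ leads to playing it again with probability $1/2$, and the advantage becomes $c-2/(2-\gamma)<0$. There is no fixed point, although both local environments are Markov. The advisors disagree on how the choice made in $s$ affects later visits to $s$.

To formalise this, fix any reference action $o\in\A$. Let $N(x;\cdot)=P(\cdot|x,o)$ and $D(x,a;\cdot)=P(\cdot|x,a)-P(\cdot|x,o)$. Define $N_j$ and $D_j$ from $P_j$ in the same way.

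\begin{definition}
The true influence function and that of advisor $j$ are the matrix power series
\[
H(z)=\sum_{k\ge0}z^{k+1}DN^k,\qquad H_j(z)=\sum_{k\ge0}z^{k+1}D_jN_j^k .
\]
\end{definition}

At $z=\gamma$, the entry $H(x,a;s)$ is the change in discounted visits to $s$ caused by playing $a$ instead of $o$ once in $x$, and $o$ afterwards. The entries are rational functions of $z$, each row sums to zero, and $H_j$ is $j$-local.

Influence functions determine advantages. The \emph{advantage} of a table $q$ is $q(x,a)-q(x,o)$. Let $\alpha_j^f$ and $\rho_j$ be the advantages of $Q_j^f$ and $R_j$, and let $v=Q_j^f(\cdot,o)$ and $r_j=R_j(\cdot,o)$. Then $v=r_j+\gamma N_j(v+F\alpha_j^f)$ and $\alpha_j^f=\rho_j+\gamma D_j(v+F\alpha_j^f)$. Eliminating $v$ gives
\begin{equation}
\label{eq:adv}
\alpha_j^f=\rho_j+H_j(\gamma)\big(r_j+F\alpha_j^f\big).
\end{equation}
Since $I-\gamma FP_j=(I-FH_j(\gamma))(I-\gamma N_j)$, we have $\det(I-FH_j(\gamma))>0$, and \eqref{eq:adv} has a unique solution. The same identities hold for the true kernel.

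\subsection{Convergence}
\begin{definition}
The influence graph on $\X$ has an edge $x\to s$ if $H_j(x,a;s)$ is a non-zero series for some $j$ and $a$. The edge is disputed if $H_j(x,a;s)\ne H_k(x,a;s)$ for some $j,k,a$. The architecture is coherent if no directed cycle, loops included, contains a disputed edge.
\end{definition}

\begin{theorem}
\label{th:conv}
(i) Suppose the architecture is coherent. For every $\gamma$, all action sets, and all rewards outside a finite union of hyperplanes, there is exactly one fixed point. Every run converges to it, and $f_t$ is eventually constant.

(ii) Suppose it is not coherent. Then there are action sets such that, for every small enough $\gamma$ and a non-empty open set of pairs $(R,Q^0)$, the tables of empathic planning do not converge. For these rewards, the fixed point is either absent or not unique.
\end{theorem}

Theorem~\ref{th:conv} is proved in Appendices~\ref{app:suff} and~\ref{app:nec}. For (i), each strongly connected component behaves like an ordinary MDP once the components it influences have settled. For (ii), we add rewards that sum to zero over the advisors. These bets leave the true problem unchanged, but they turn a shortest disputed cycle into a ring of switches that trigger one another.

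\subsection{Optimality}
Coherent advisors may share the same mistake, so optimality needs a stronger condition.

\begin{definition}
Advisor $j$ is faithful if $H_j=H$.
\end{definition}

\begin{theorem}
\label{th:opt}
(i) If all advisors are faithful, then on every task and in every run, $f_t$ is optimal for all large $t$.

(ii) Otherwise, for all but finitely many $\gamma$, there is a non-empty open set of rewards for which, on the unrestricted task, every run selects a non-optimal policy infinitely often.
\end{theorem}

A full-state advisor has $P_j=P$ by \eqref{eq:model}, so part (i) contains Theorem~\ref{th:source}. Part (ii), proved in Appendix~\ref{app:opt}, shows that no weaker hypothesis on the architecture gives the same conclusion. By the Cayley--Hamilton theorem, two entries of influence functions are equal as soon as their terms with $k<2|\X|$ are. Coherence and faithfulness can therefore be checked with polynomially many arithmetic operations in $|\X|$, $|\A|$ and $n$.

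Part (i) follows from a quantitative statement. Let $\mathcal N$ be the set of row vectors
\[
\nu=(\one_{x,a}-\one_{x,b})\,P\Pi_1\cdots P\Pi_k,\qquad k\ge0,
\]
where the $\Pi_i$ are matrices of randomised policies over $\A$. Such a $\nu$ is the difference between the state-action laws of two trajectories that differ in their first action and then follow the same policies. Put $\delta_j=\sup_{\nu\in\mathcal N}\|\nu(P_j-P)\|_1$.

\begin{theorem}
\label{th:loss}
Advisor $j$ is faithful if and only if $\delta_j=0$. For every architecture, task and run,
\[
\limsup_{t\to\infty}\|V^*-V^{f_t}\|\le\frac{\gamma}{(1-\gamma)^3}\sum_j\delta_j\|R_j\| .
\]
\end{theorem}

\begin{proof}
By induction on $k$, faithfulness is equivalent to
\begin{equation}
\label{eq:faith}
D_j=D\quad\text{and}\quad DN^k(N_j-N)=0\ \text{ for all }k\ge0 .
\end{equation}
If $\delta_j=0$, we obtain \eqref{eq:faith} by taking $b=o$ and letting every $\Pi_i$ play $o$. Conversely, let $\mathcal U$ be the span of the rows of all the $DN^k$, and let $\bar\nu$ be the state marginal of $\nu$. The marginal of $\one_{x,a}-\one_{x,b}$ is zero, and that of $\nu P\Pi$ is $\nu P=\bar\nu N+\nu D$. Hence $\bar\nu\in\mathcal U$ for all $\nu\in\mathcal N$. Under \eqref{eq:faith}, this gives $\nu(P_j-P)=\bar\nu(N_j-N)+\nu(D_j-D)=0$.

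For the bound, consider the seminorm $|q|_{\mathcal N}=\sup_{\nu\in\mathcal N}|\nu q|\le2\|q\|$. Let $T$ be the true Bellman optimality operator, with fixed point $Q^*$. A difference of two maxima lies between the least and the greatest of the differences. Therefore $Tq-Tq'=\gamma P\Pi(q-q')$ for some randomised policy $\Pi$. As $\mathcal NP\Pi\subseteq\mathcal N$, we get $|Tq-Tq'|_{\mathcal N}\le\gamma|q-q'|_{\mathcal N}$. By Lemma~\ref{lem:run}(a),
\[
Q_\Sigma\leftarrow TQ_\Sigma+\gamma\sum_j(P_j-P)F_tQ_j .
\]
Lemma~\ref{lem:run}(b) gives first $\limsup\|Q_j^t\|\le\|R_j\|/(1-\gamma)$, and then
\[
\limsup|Q_\Sigma^t-Q^*|_{\mathcal N}\le\frac{\gamma}{(1-\gamma)^2}\sum_j\delta_j\|R_j\| .
\]
Since $f_t$ is greedy and $\mathcal N$ contains every $\one_{x,a}-\one_{x,b}$, we have $V^*(x)-Q^*(x,f_t(x))\le|Q_\Sigma^t-Q^*|_{\mathcal N}$. Summing these one-step losses costs a last factor $1/(1-\gamma)$.
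\end{proof}

If all $\delta_j$ vanish, the loss tends to zero. There are finitely many policies, so Theorem~\ref{th:opt}(i) follows.

\section{Examples}
\label{sec:examples}
In this section the models are those of \eqref{eq:model}.

\textbf{Private variables} --
Let $x=(\omega,y)$ with $\omega\in\Omega$ and $y=(y_1,\dots,y_n)\in\mathcal Y^n$, and let advisor $j$ see $(\omega,y_j)$. Fix a positive distribution $\zeta$ on $\mathcal Y^n$, any controlled kernel $\Gamma$ on $\Omega$, and any kernel $W$ with $\zeta W=\zeta$. With probability $1-\lambda$ the action takes effect and $y$ is redrawn. Otherwise the action fails and $y$ moves according to $W$:
\[
P(\omega',y'|\omega,y,a)=(1-\lambda)\,\Gamma(\omega'|\omega,a)\,\zeta(y')+\lambda\,\one[\omega'=\omega]\,W(y'|y).
\]
Take $\mu(\omega,y,a)=\mu_0(\omega,a)\zeta(y)$. Then $P_j$ has the same form, with $W$ replaced by another kernel that preserves $\zeta$. Thus $D_j=D$, and its rows have the form $m\otimes\zeta$. Both $N$ and $N_j$ map $m\otimes\zeta$ to $\big((1-\lambda)m\Gamma(\cdot|\cdot,o)+\lambda m\big)\otimes\zeta$. All advisors are therefore faithful, although their models are generally wrong and differ from each other. They reach an optimal policy with $n|\Omega||\mathcal Y||\A|$ entries instead of $|\Omega||\mathcal Y|^n|\A|$.

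The optimal values need not be sums of local tables. Take a single $\omega$, two bits, two actions and $W=I$, with $R_j(y,o)=0$ and $R_j(y,a)=y_j-\frac12$. Then $Q^*=R_\Sigma+\frac{\gamma\lambda}{1-\gamma\lambda}y_1y_2$ up to a constant.

\textbf{A shared clock} --
Suppose that episodes end in an absorbing state after a fixed number of steps, and that all advisors see the time. Every edge points forward in time, so the architecture is coherent and Theorem~\ref{th:conv}(i) applies. Optimality is lost for some rewards as soon as one advisor has $D_j\neq D$.

\textbf{Generic dynamics} --
For almost every kernel, the failure in Theorem~\ref{th:conv}(ii) needs neither restricted actions nor a small discount factor. The proof is in Appendix~\ref{app:generic}.

\begin{theorem}
\label{th:generic}
Fix $\gamma\in(0,1)$ and $\mu>0$. In each of the following cases, the unrestricted task has no fixed point for a non-empty open set of rewards:

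(a) some $\phi_j$ is not injective, and $P$ lies outside a null set of kernels;

(b) $\X=\prod_j\X_j$ with $n\ge2$ and $|\X_j|\ge2$, $\phi_j(x)=x_j$, and $P(x'|x,a)=\prod_jp_j(x'_j|x_j,a)$, with $(p_j)_j$ outside a null set.
\end{theorem}

By Lemma~\ref{lem:run}(c), no planning run converges for these rewards, and the policy of every learning run changes infinitely often.

\section{Conclusion and discussion}
Every architecture falls into one of three classes. With \emph{faithful} advisors, empathic planning always becomes optimal. With \emph{coherent} advisors that are not all faithful, it converges for almost all rewards, sometimes to a non-optimal policy. With \emph{incoherent} advisors, it fails to converge on an open set of instances. A designer who removes a state variable from an advisor should therefore ask whether this alters the predicted effect of an action.

The classification concerns guarantees over all rewards. It is compatible with the convergence that \citet{Laroche2017} observed on a particular fruit collection task. Fixed points here use deterministic policies. When none exists, the tables of a learning run might still converge while its policy keeps switching.

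Two questions remain. The learning results assume independent samples from a fixed distribution and count-based steps, so they do not cover on-policy exploration. Also, Theorem~\ref{th:conv}(ii) uses state-dependent action sets. Theorem~\ref{th:generic} removes them for almost every kernel, but we do not know whether they can be removed for every incoherent architecture.

\appendix
\section{Theorems and their proofs}

\subsection{Lemma~\ref{lem:run}: runs}
\label{app:run}
(a) For planning, take $\eta_t=1$. For learning, take $\eta_t=1/(t+1)$. The tables stay bounded, because each update is a convex combination of an entry and a discounted target with bounded reward.

Fix an entry of advisor $j$. Let $p>0$ be its sampling probability, $I_t$ the indicator of a visit at step $t$, and $\Delta_t$ the temporal difference. By the law of large numbers, the increment of the entry is $\eta_t(I_t\Delta_t/p+\varepsilon^t)$ with $\varepsilon^t\to0$. Given the past, $I_t\Delta_t/p$ has mean $R_j+\gamma P_jF_tQ_j^t-Q_j^t$ at that entry. Its deviation $\xi_t$ from this mean is a bounded martingale difference. The averages $m^t=t^{-1}\sum_{\tau<t}\xi_\tau$, with $m^0=0$, therefore tend to zero almost surely. They satisfy $m^{t+1}=(1-\eta_t)m^t+\eta_t\xi_t$. Subtracting them entry by entry proves (a).

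(b) Take $\theta>\limsup\theta_t$. For large $t$, each step multiplies the positive part of $e_t-\theta/(1-\gamma)$ by at most $1-\eta_t(1-\gamma)$. The product of these factors tends to zero.

(c) Apply (b) to $\|Q_j^t-Q_j^f\|$, and pass to the limit in the greedy inequalities. For the last claim, pass to the limit in \eqref{eq:plan} along a subsequence on which $f_t$ is constant. \qed

\subsection{Theorem~\ref{th:conv}(i): coherence is sufficient}
\label{app:suff}
In this proof, influence functions appearing in equations are evaluated at $\gamma$.

\textbf{Exceptional rewards} --
For each policy $f$, the map $R\mapsto Q^f$ is a linear bijection on tuples of local tables. Each equation $Q^f_\Sigma(x,a)=Q^f_\Sigma(x,b)$ with $a\ne b$ thus defines a hyperplane of rewards. We exclude these finitely many hyperplanes, so that no $Q_\Sigma^f$ has a tie.

\textbf{Dynamics of the advantages} --
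Take a run in the form of Lemma~\ref{lem:run}(a). Let $v_j^t=Q_j^t(\cdot,o)$, let $\alpha_j^t$ be the advantage of $Q_j^t$, and let $u_j^t=F_t\alpha_j^t$. Then
\[
v_j\leftarrow r_j+\gamma N_j(v_j+u_j),\qquad \alpha_j\leftarrow\rho_j+\gamma D_j(v_j+u_j).
\]
For a sequence $u$ in $\mathbb R^\X$, let $S_ju$ be the solution of $w^{t+1}=(1-\eta_t)w^t+\eta_t\gamma N_j(w^t+u^t)$ with $w^0=0$. Let $L_ju=\gamma D_j(S_ju+u)$. Lemma~\ref{lem:run}(b) shows that $v_j-S_ju_j\to(I-\gamma N_j)^{-1}r_j$, so
\begin{equation}
\label{eq:dyn}
\alpha_j\leftarrow\rho_j+H_jr_j+L_ju_j .
\end{equation}

The linear map $L_j$ has two properties. First, if $u^t\to u^\infty$, then $(L_ju)^t\to H_ju^\infty$, again by Lemma~\ref{lem:run}(b). Second, $(L_ju)^t$ is a linear combination of terms $D_jN_j^ku^\tau$ whose scalar coefficients do not depend on $j$. The contribution of coordinate $s$ of $u$ to row $(x,a)$ is therefore zero if $x\to s$ is not an edge. It is given by the same linear map for all $j$ if the edge is undisputed.

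\textbf{Induction on the components} --
Call $U\subseteq\X$ closed if no edge leaves it. For such a set, $I-FH_j$ is block triangular with invertible diagonal blocks. By \eqref{eq:adv}, the restriction of $\alpha_j^f$ to $U$ depends only on the restriction of $f$ to $U$.

We grow a closed set $U$, starting from $\emptyset$, while maintaining the following statement: \emph{there is a policy $g$ on $U$ such that, in every run, $f_t=g$ on $U$ for large $t$, and $\alpha_j^t\to\alpha_j^g$ on $U$ for all $j$.}

If $U\neq\X$, choose a strongly connected component $C$ outside $U$ such that $U\cup C$ is closed. Edges within $C$ lie on cycles, so they are undisputed. Split $u_j$ into its parts on $U$, on $C$ and elsewhere. By the two properties, \eqref{eq:dyn} becomes, on $C\times\A$,
\[
\alpha_j\leftarrow c_j+L_1(\one_Cu_j),\qquad c_j=\rho_j+H_jr_j+\sum_{s\in U}H_j(\cdot\,;s)\,\alpha_j^g(s,g(s)).
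\]
Note that $c_j(\cdot,o)=0$.

Consider the auxiliary MDP on $\X$ with kernel $P_1$, reward $\one_Cc_\Sigma$, action sets $\A(x)$ on $C$, and the single action $o$ elsewhere. It does not depend on the run. Let $\hat f_t$ equal $f_t$ on $C$ and $o$ elsewhere. For pairs with $x\in C$ or $a=o$, set
\[
\hat Q_j^t(x,a)=\big(S_1(\one_Cu_j)\big)^t(x)+\one_C(x)\,\alpha_j^t(x,a).
\]
Then $\hat F_t\hat Q_j^t=(S_1(\one_Cu_j))^t+\one_Cu_j^t$. Adding the recursions of the two terms gives
\begin{equation}
\label{eq:aux}
\hat Q_j\leftarrow\one_Cc_j+\gamma P_1\hat F_t\hat Q_j .
\end{equation}
The kernel in \eqref{eq:aux} is common to all advisors, and $\hat f_t$ is greedy for $\hat Q^t_\Sigma$ up to a vanishing error. By Bellman contraction and Lemma~\ref{lem:run}(b), $\hat Q_\Sigma^t$ converges to the optimal action values $\hat Q^*$ of the auxiliary MDP.

Extend $g$ to $C$ by an optimal policy $\hat g$ of that MDP. Apply \eqref{eq:adv} to the policy $\hat g$, the kernel $P_1$ and the reward $\one_Cc_j$. On $C$, the resulting advantage is the unique solution of
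\[
\alpha=c_j+\sum_{s\in C}H_1(\cdot\,;s)\,\alpha(s,g(s)).
\]
Since $H_j=H_1$ within $C$, $\alpha_j^g$ solves the same system. Summing over $j$, the advantage of $\hat Q^*$ on $C$ is $\alpha_\Sigma^g$, which has no tie. Hence $f_t=g$ on $C$ for large $t$. From then on, \eqref{eq:aux} evaluates the fixed policy $\hat g$, and Lemma~\ref{lem:run}(b) gives $\alpha_j^t\to\alpha_j^g$ on $C$. The statement now holds for $U\cup C$.

When $U=\X$, Lemma~\ref{lem:run}(c) shows that every run converges to the fixed point $Q^g$. Any fixed point gives a constant planning run, so there is no other. \qed

\subsection{Theorem~\ref{th:conv}(ii): coherence is necessary}
\label{app:nec}
\textbf{A shortest cycle} --
Take a shortest directed cycle that contains a disputed edge. Deleting its disputed edges cuts it into directed paths, called \emph{blocks}, which may be single vertices. A \emph{chord} is an edge $y\to y'$ between vertices of the cycle, possibly a loop, that is not an edge of the cycle. With the arc from $y'$ to $y$, a chord forms a shorter cycle. Therefore:
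\begin{itemize}
\item[(C)] every chord $y\to y'$ is undisputed, and $y'$ lies in the block of $y$, at or before $y$.
\end{itemize}

\textbf{Interpolation} --
We claim that sums of local functions can take arbitrary values at the last vertices of the blocks. Let there be $k$ blocks, indexed cyclically, with block $i$ running from $s_i$ to $y_i$. For $k\le2$, the claim follows from Assumption~\ref{ass:joint}.

Let $k\ge3$. Choose an advisor with a non-zero entry on the edge $y_i\to s_{i+1}$, and let $B_i$ be its cell containing $y_i$. By locality, every state of $B_i$ has an edge to $s_{i+1}$. By (C), $y_l\in B_i$ is then possible only for $l\in\{i,i+1\}$.

Suppose that $y_{i+1}\in B_i$ for every $i$. Then every $y_i\to s_i$ is a chord. It is undisputed, so all advisors have a non-zero entry on it. Since $y_{i+1}\in B_i$, locality gives an edge $y_{i+1}\to s_i$. As $k\ge3$, this is a chord between different blocks, which contradicts (C). The matrix $(\one[y_l\in B_i])_{i,l}$ is thus unitriangular after a cyclic renumbering, and the claim follows.

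\textbf{Switches} --
For each edge $y\to y'$ of the cycle, choose an action $a(y)\ne o$ such that the series $e_j=H_j(y,a(y);y')$ are not all zero. If the edge is disputed, choose it so that they are not all equal. Let $\ord$ denote the order of vanishing at $z=0$. For a family $(e_j)$ that is not identically zero, put
\[
p=\min_j\ord e_j,\qquad q=\min_{j,j'}\ord(e_j-e_{j'}),
\]
and call $q-p\in[0,\infty]$ its \emph{depth}. Let $d<\infty$ be the least depth on the cycle. The origins of the edges of depth $d$ are the \emph{switches} $w_1,\dots,w_m$, indexed cyclically along the cycle. Each is the last vertex of its block.

Set $\A(w_i)=\{o,a(w_i)\}$, $\A(y)=\{a(y)\}$ at the other vertices of the cycle, and $\A(x)=\{o\}$ elsewhere. A policy is then a vector $b\in\{0,1\}^m$, where $b_i=1$ stands for $a(w_i)$.

For advisor $j$, give each pair $(y,y')$ of cycle vertices the weight $H_j(y,a(y);y')$. Consider the walks on these vertices that leave $w_i$ and stop on first reaching a switch. By (C), they are of two kinds.
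\begin{itemize}
\item Those that start with a chord stay in the block of $w_i$ and return to $w_i$. They use only undisputed edges. Their total weight $\ell_i(z)$ does not depend on $j$ and has order at least $1$.
\item Those that start with the cycle edge end at $w_{i+1}$. Let $M$ be the weight matrix of the vertices strictly between $w_i$ and $w_{i+1}$. It vanishes above its first superdiagonal. By Cramer's rule, the total weight $g_{ij}(z)$ is the product of the weights of the cycle edges from $w_i$ to $w_{i+1}$, divided by $\det(I-M)$. This determinant has constant term $1$. It does not depend on $j$, because it involves only shorter cycles.
\end{itemize}
Every edge of this arc after the first has depth greater than $d$, so its weights satisfy $e_j=e_1(1+O(z^{d+1}))$ with $e_1\ne0$. The family $(g_{ij})_j$ therefore has depth exactly $d$. Writing $p_i,q_i$ for its two orders, we have
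\begin{equation}
\label{eq:depth}
q_i=p_i+d,\qquad p_i\ge1 .
\end{equation}

\textbf{Bets} --
For $K\in\mathbb R^n$ with $\sum_jK_j=0$, let $\kappa_i$ be the coefficient of $z^{q_i}$ in $\sum_jK_j(g_{ij}-g_{i1})$. Each $\kappa_i$ is a non-zero linear form on this hyperplane, so we can fix $K$ with all $\kappa_i\neq0$. If $m=1$, choose the sign of $K$ so that $\kappa_1<0$. By interpolation, there are $j$-local functions $\psi_{ij}$ with $\sum_j\psi_{ij}(w_l)=\one[i=l]$. For $\theta\in\mathbb R^m$ to be chosen, set
\[
R_j(x,o)=0,\qquad R_j(x,a)=K_j+\sum_i\theta_i\psi_{ij}(x)\quad(a\ne o).
\]

Prescribe an arbitrary sequence of policies $(b^t)_{t\in\mathbb Z}$, greedy or not. Then \eqref{eq:plan} has a unique bounded solution on $\mathbb Z$, and its tables are local. Let $\Lambda$ be the delay operator, $(\Lambda u)^t=u^{t-1}$. The elimination that gave \eqref{eq:adv} now gives $\alpha_j=R_j+H_j(\gamma\Lambda)u_j$, where $u_j^t=F_t\alpha_j^t$ vanishes off the cycle.

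Below, $O(\cdot)$ refers to $\gamma\to0$, uniformly in $t$ and in the prescribed sequence. A series of order $p$ evaluated at $\gamma\Lambda$ has norm $O(\gamma^p)$ on bounded sequences. For small $\gamma$, we may thus eliminate the non-switch vertices by a Neumann series. With $\alpha_{ij}=\alpha_j(w_i,a(w_i))$, the result is
\begin{equation}
\label{eq:ring}
\alpha_{ij}=c_{ij}+\ell_i(\gamma\Lambda)[b_i\alpha_{ij}]+g_{ij}(\gamma\Lambda)[b_{i+1}\alpha_{i+1,j}].
\end{equation}
Here $c_{ij}$ depends neither on time nor on $b$. It is $R_j(w_i,a(w_i))$ plus a linear combination of rewards with coefficients $O(\gamma)$. The map $\theta\mapsto(\sum_jc_{ij})_i$ is thus affine, with linear part $I+O(\gamma)$ and constant part $O(\gamma)$. Choose $\theta=O(\gamma)$ so that $\sum_jc_{ij}=-\kappa_i\gamma^{q_i}/2$ for all $i$. Then \eqref{eq:ring} gives $\alpha_{ij}=K_j+O(\gamma)$.

Let $\sigma_i=\sum_j\alpha_{ij}$ be the aggregated advantage at $w_i$. Sum \eqref{eq:ring} over $j$, writing $g_{ij}=g_{i1}+(g_{ij}-g_{i1})$:
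\[
\sigma_i=\kappa_i\gamma^{q_i}\big(\Lambda^{q_i}b_{i+1}-\tfrac12\big)+O(\gamma^{q_i+1})+\ell_i(\gamma\Lambda)[b_i\sigma_i]+g_{i1}(\gamma\Lambda)[b_{i+1}\sigma_{i+1}].
\]
Put $E=\max_i\sup_t\gamma^{-q_i}|\sigma_i^t|$. By \eqref{eq:depth}, $p_i+q_{i+1}=q_i+p_{i+1}\ge q_i+1$, so the last two terms are $O(\gamma^{q_i+1})E$. Hence $E\le O(1)+O(\gamma)E$, which gives $E=O(1)$ and
\[
\sigma_i^t=\gamma^{q_i}\Big(\kappa_i\big(b_{i+1}^{t-q_i}-\tfrac12\big)+O(\gamma)\Big).
\]
Fix any small enough $\gamma$. The $\sigma_i^t$ are bounded away from zero, and the prescribed sequence is greedy if and only if, for all $i$ and $t$,
\begin{equation}
\label{eq:relay}
b_i^t=\begin{cases}b_{i+1}^{t-q_i}&\text{if }\kappa_i>0,\\ 1-b_{i+1}^{t-q_i}&\text{if }\kappa_i<0.\end{cases}
\end{equation}

\textbf{Negative ring} --
If $\prod_i\kappa_i<0$, then \eqref{eq:relay} has no constant solution, so there is no fixed point. Each of the finitely many policies violates greediness strictly, so this persists for nearby rewards. By Lemma~\ref{lem:run}(c), planning converges from no initial tables.

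\textbf{Positive ring} --
If $\prod_i\kappa_i>0$, then $m\ge2$. Every binary sequence $b_1$ of period $q_1+\dots+q_m\ge2$ extends to a solution of \eqref{eq:relay}. The two constant sequences give two distinct fixed points. A non-constant one gives a periodic planning run in which $\sigma_1$ changes sign. All these solutions are greedy with a positive margin, so the two fixed points persist for nearby rewards.

Perturb $R$ and the time-zero tables of the periodic run by at most $\epsilon$. Along the same policy sequence, each table moves by at most $\epsilon/(1-\gamma)$. For small $\epsilon$, induction on $t$ shows that the greedy policies are unchanged. So $\sigma_1^t$ still changes sign infinitely often while staying away from zero, and the tables do not converge. \qed

\subsection{Theorem~\ref{th:opt}(ii): faithfulness is necessary}
\label{app:opt}
\textbf{Case 1: two advisors differ} --
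Let $H_j(x,a;s)\ne H_k(x,a;s)$, so that $a\ne o$. These rational functions differ at all but finitely many $\gamma$. Fix such a $\gamma$ and evaluate all series there. For every advisor $i$, set
\[
R_i(y,o)=0,\qquad R_i(y,a)=\tfrac1n-M\,\one[\phi_i(y)\ne\phi_i(s)],\qquad R_i(y,b)=-M\quad(b\ne o,a).
\]
Let $f$ play $a$ in $s$ and $o$ elsewhere. Put $h=H(s,a;s)$ and $h_i=H_i(s,a;s)$. Then $1-h=\det(I-FH)>0$, and likewise $1-h_i>0$.

By \eqref{eq:adv}, the true advantage of $f$ is $R_\Sigma+H(\cdot\,;s)/(1-h)$. It equals $1/(1-h)>0$ at $(s,a)$. For large $M$, Assumption~\ref{ass:joint} makes it negative at every other pair whose action is not $o$. So $f$ is strictly greedy for its true value, and is the unique optimal policy.

Now add $K$ to $R_j(\cdot,a)$ and subtract $K$ from $R_k(\cdot,a)$. The true MDP is unchanged. By \eqref{eq:adv},
\[
\alpha_i^f(y,a)=R_i(y,a)+H_i(y,a;s)\,\frac{R_i(s,a)}{1-h_i},
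\]
so $\alpha_\Sigma^f(y,a)$ is affine in $K$, with slope
\[
\frac{H_j(y,a;s)}{1-h_j}-\frac{H_k(y,a;s)}{1-h_k}.
\]
This slope is non-zero at $y=s$ if $h_j\ne h_k$, and at $y=x$ otherwise. For a suitable $K$, the policy $f$ is therefore not greedy for $Q_\Sigma^f$. All the inequalities are strict and persist for nearby rewards. By Lemma~\ref{lem:run}(c), no run has $f_t=f$ for all large $t$.

\textbf{Case 2: all $H_j$ equal some $\hat H\ne H$} --
Let $q$ be the least order of an entry of $H-\hat H$. Let $e$ be a non-zero row, indexed by $(x,a)$, of the coefficient of $z^q$. Then $a\neq o$. Since $e$ sums to zero, $e(s)\ne0$ for some $s\ne x$.

Let $\mathcal G$ be the space of functions $g$ on $\X$ that are sums of local functions and vanish at $x$. By Assumption~\ref{ass:joint}, the linear forms $g\mapsto g(y)$, $y\ne x$, are non-zero on $\mathcal G$. They are also pairwise non-proportional. Indeed, some advisor puts $y$ and $y'$ in different cells. One of these cells misses $x$, and its indicator lies in $\mathcal G$ and vanishes at exactly one of $y,y'$. Writing $g^+=\max(g,0)$, it follows that $g\mapsto e\cdot g^+$ is not differentiable at a generic point of the hyperplane $g(s)=0$. We can thus fix $g\in\mathcal G$ with $e\cdot g^+\ne0$.

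Let $\sigma(\cdot,o)=0$, $\sigma(\cdot,a)=g$, and $\sigma(\cdot,b)=-1$ for the other actions. Write $\sigma=\sum_j\sigma_j$, with $\sigma_j$ $j$-local and $\sigma_j(\cdot,o)=0$. Take $R_1=\sigma_1-H_1(\gamma)g^+$, and $R_j=\sigma_j$ for $j>1$. Let $f_-$ play $a$ where $g>0$, let $f_+$ play $a$ where $g\ge0$, and let both play $o$ elsewhere. Then $F_\pm\sigma=g^+$. Summing \eqref{eq:adv} over advisors and using uniqueness gives $\alpha_\Sigma^{f_\pm}=\sigma$.

The true advantage $\beta$ of $f_-$ satisfies $\beta=R_\Sigma+HF_-\beta$. Hence
\[
\beta-\sigma=(I-HF_-)^{-1}(H-\hat H)g^+,\qquad \beta(x,a)=(e\cdot g^+)\gamma^q+O(\gamma^{q+1}).
\]
So $\beta(x,a)$ is a non-zero rational function of $\gamma$, and we exclude its finitely many zeros. If $f_-$ and $f_+$ were both optimal, then $o$ and $a$ would both be optimal in $x$, and $\beta(x,a)$ would vanish. One of them, say $f$, is therefore not optimal.

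Adding a small constant of the appropriate sign to $Q_1^f(\cdot,a)$ makes $f$ strictly greedy. Through the bijection $R\mapsto Q^f$, this is a small change of rewards. On a non-empty open set of rewards, $f$ is thus non-optimal and strictly greedy for $Q_\Sigma^f$. No edge is disputed, so Theorem~\ref{th:conv}(i) applies. After removing finitely many hyperplanes, every run has $f_t=f$ for all large $t$. \qed

\subsection{Theorem~\ref{th:generic}: generic kernels}
\label{app:generic}
\textbf{A disputed loop excludes fixed points} --
Suppose that, for some $s$ and $a\neq o$, the numbers $h_j=H_j(\gamma)(s,a;s)<1$ are not all equal. The vectors $(1)_j$ and $(1/(1-h_j))_j$ are then linearly independent. Choose $K$ with
\[
\sum_jK_j>0>\sum_j\frac{K_j}{1-h_j}.
\]
Say that advisor $j$ \emph{vetoes} every pair except the pairs $(x,o)$ and the pairs $(x,a)$ with $\phi_j(x)=\phi_j(s)$. Set
\[
R_j(x,b)=K_j\one[b=a]-M^{n+1-j}\,\one[\,j\text{ vetoes }(x,b)\,].
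\]

Let $f$ be greedy for $Q_\Sigma^f$. We show by induction on $j$ that, for large $M$, $f$ uses no pair vetoed by $j$. For $i<j$, the induction hypothesis gives $Q_i^f=O(1)$ at all pairs $(x,o)$ and $(x,f(x))$. For $i>j$, we have $Q_i^f=O(M^{n-j})$. With $V=FQ_j^f$, greediness gives
\[
V(x)\ge Q_j^f(x,o)-O(M^{n-j})\ge\gamma\min V-O(M^{n-j}),
\]
so $\min V\ge-O(M^{n-j})$. A vetoed pair $(x,f(x))$ would give $V(x)\le-M^{n+1-j}+O(1)$, which is impossible for large $M$.

By Assumption~\ref{ass:joint}, only two policies remain. If $f$ always plays $o$, then $\alpha_\Sigma^f(s,a)=\sum_jK_j>0$. If $f$ plays $a$ in $s$ only, then $\alpha_\Sigma^f(s,a)=\sum_jK_j/(1-h_j)<0$. Neither is greedy. There is no fixed point, and this is an open condition on the rewards.

\textbf{Disputed loops are generic} --
A difference $h_j-h_k$ is a rational function of the kernel parameters, with no pole on their polytope. It is non-zero almost everywhere once it is non-zero at one point. At the two points below, all actions other than $a$ lead to a fixed state $y\ne s$. Then $D_iN_i=0$ and $h_i=\gamma P_i(s|s,a)$ for every advisor $i$.

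In case (a), take $y\ne s$ in the same cell of advisor $j$, and an advisor $k$ that separates them. Let $a$ lead from $y$ to $s$, and from every other state to $y$. Then $h_j>0=h_k$.

In case (b), take any $y\ne s$. Let $a$ keep the first coordinate and set the others to those of $s$. Then $h_1=\gamma$, whereas $h_2=\gamma\,\mu(x_1=s_1\mid x_2=s_2,a)<\gamma$. \qed

\end{document}
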